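# ANY DECREASING INITIAL CONVERGENCE CURVE IS POSSIBLE FOR RESTARTED GMRES WITH A CONVECTION–DIFFUSION STENCIL ON A LARGE GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrices for which full or restarted GMRES follows a prescribed convergence curve are usually built from that curve. Here the matrix is given and only the right-hand side is chosen. The matrix comes from a constant five- or nine-point convection–diffusion stencil, with nonzero convection and Dirichlet conditions, on an $n\times n$ grid. Take any $(k+1)\times k$ Hessenberg matrix with positive subdiagonal whose leading square block has positive definite Hermitian part. We prove that for large $n$ the Arnoldi process generates it exactly, up to a positive factor, from some right-hand side. For the standard stencils no other Hessenberg matrices occur. Consequently, every finite strictly decreasing curve is generated by GMRES($m$) on large grids, for all $m$ at once. If the reduction factors lie in $[\varepsilon,1-\varepsilon]$, the length of the curve can be proportional to $n$. For five-point stencils and small $\varepsilon$, this order is optimal for full GMRES. For any $m<m'$ and large $n$, we also obtain right-hand sides for which GMRES($m$) reaches a given tolerance in $m'+1$ iterations while GMRES($m'$) nearly stagnates for a given number of iterations. Exact arithmetic is assumed.

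**Key words.** restarted GMRES, Arnoldi process, prescribed convergence, convection–diffusion equation, five-point stencil

**AMS subject classifications.** 65F10, 65N22, 47A45

## 1. Introduction.

The GMRES method [14] for a nonsingular system $Ax=b$, started from the zero vector, has residual norms

$$\|r_k\|=\min\{\|\varphi(A)b\|:\ \deg\varphi\le k,\ \varphi(0)=1\}.$$

To limit its cost, it is commonly restarted every $m$ iterations. We write GMRES($m$) for this variant and call the original method full GMRES.

Much of our knowledge of what these methods can do comes from inverse results. Greenbaum, Pták and Strakoš [10] proved that full GMRES can follow any non-increasing curve, whatever the nonzero eigenvalues of $A$. The corresponding systems were parametrized in [1], and Ritz values were added to the prescribed data in [3]. For GMRES($m$), Vecharynski and Langou [19] prescribed the residual norms at the ends of the cycles. Duintjer Tebbens and Meurant [4, 5] prescribed the residual norms and Ritz values inside the cycles, and Soodhalter [16] treated the block method.

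All these constructions adapt the matrix to the desired behavior. They leave open whether such behavior has any bearing on the matrices to which GMRES is applied. The conclusion of [4] asks whether its results have a counterpart for the sparsity patterns of finite differences or finite elements. It also reports an observation of de Sturler: with standard five-point stencils, a larger restart length can slow down convergence, as it does in the examples of [6, 8].

Less is known when the matrix is restricted. Scott [15] showed how to choose a starting vector that delays the Lanczos method for a given symmetric matrix. Chen and Soodhalter [2] studied the constraints that tridiagonal Toeplitz structure imposes on GMRES. For the convection–diffusion model problem, Ernst [9] and Liesen and Strakoš [11] analyzed the initial period of slow convergence of full GMRES, and [11] shows the importance of the right-hand side.

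In this paper we fix the sparsity pattern and all the entries as well. Our matrix $A_n$ is that of a constant convection–diffusion stencil on an $n\times n$ grid. Keeping the stencil fixed while $n$ grows means keeping the mesh Péclet number fixed, at any positive value. Call a matrix positive real if its Hermitian part is positive definite. The main result says that the model problem contains every positive real system: *any $k$ steps of the Arnoldi process for a positive real matrix, without breakdown, are reproduced exactly, up to a scale factor, by $A_n$ with a suitable right-hand side, once $n$ is large enough.* The standard discretizations are themselves positive real, so this characterizes their Arnoldi matrices up to scale. We derive three consequences.

1. Every finite strictly decreasing curve is possible on large grids, for all restart lengths simultaneously. With reduction factors bounded away from $0$ and $1$, the curve can have length proportional to $n$. For full GMRES and five-point stencils, this order cannot be improved in general.
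2. On large grids, any restart length can be outperformed by any given smaller one, by an arbitrarily large factor in the iteration count.
3. After a small negative reaction term is added, the restriction to positive real systems disappears. Stagnation inside the cycles and prescribed Ritz values, as in [4], then occur too, the latter up to a common factor.

The proof starts from two classical ideas. A strict contraction can be modeled by a backward shift acting on vector-valued sequences; see Rota [13] and Sz.-Nagy and Foias [17]. Nonsymmetric Toeplitz matrices have approximate eigenvectors localized at a boundary; see Reichel and Trefethen [12]. We let the wind play the role of the shift, and we store the components of the vectors along the outflow boundary. This gives an approximately invariant subspace of $A_n$ on which it acts as a prescribed matrix. A fixed point argument then removes all errors from the Arnoldi decomposition.

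The rest of this section introduces the stencils. Section 2 collects the restrictions on their behavior, and Section 3 proves the main theorem. Section 4 applies it to convergence curves and Section 5 to different restart lengths. Section 6 contains concluding remarks. We use exact arithmetic and zero initial guesses throughout.

**1.1. Notation and preliminaries.** Norms are Euclidean unless stated otherwise. We write $\operatorname{Re}B=(B+B^*)/2$, and $\succ,\succeq$ refer to the ordering of Hermitian matrices. Iterations of GMRES($m$) are counted across cycles, and $\mathcal K_i(A,b)=\operatorname{span}\{b,\dots,A^{i-1}b\}$.

An *Arnoldi matrix* is a $(k+1)\times k$ upper Hessenberg matrix $\hat H=(h_{ij})$ with positive subdiagonal, where $k\ge1$. Its leading $k\times k$ block is denoted by $H$. The pair $(A,b)$ *generates* $\hat H$ if

$$A[v_1,\dots,v_k]=[v_1,\dots,v_{k+1}]\hat H,\qquad v_1=b/\|b\|, \tag{1.1}$$

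with orthonormal vectors $v_1,\dots,v_{k+1}$.

**LEMMA 1.1.** *Let $(A,b)$ generate $\hat H$ and let $(A',b')$ generate $\tau\hat H$, where $\tau>0$ and $\|b\|=\|b'\|$. Then the first $k$ iterations of full GMRES, or of GMRES($m$) for any $m$, give the same residual norms for both pairs. The Hessenberg matrices of corresponding cycles differ by the factor $\tau$.*

*Proof.* Dividing $A'$ by $\tau$ leaves the residuals unchanged and divides the Hessenberg matrices by $\tau$, so assume $\tau=1$. The map $v_i\mapsto v_i'$ is an isometry on $\mathcal K_{k+1}(A,b)$ that intertwines $A$ and $A'$ on $\mathcal K_k(A,b)$. During the first $k$ iterations, $A$ is applied only to vectors in the latter space. ∎

A stencil consists of nine real numbers $a_{\alpha\beta}$, with $\alpha,\beta\in\{-1,0,1\}$. It defines a matrix $A_n$ of order $n^2$ by

$$(A_nu)(j,l)=\sum_{\alpha,\beta}a_{\alpha\beta}\,u(j+\alpha,l+\beta),\qquad 1\le j,l\le n,$$

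where $u$ is zero outside the grid. Put $a_\alpha(\omega)=\sum_\beta a_{\alpha\beta}\omega^\beta$. We speak of a *convection–diffusion stencil* if

$$\sum_{\alpha,\beta}a_{\alpha\beta}=0,\qquad a_0(1)>0,\qquad p:=a_{-1}(1)-a_1(1)>0. \tag{1.2}$$

Thus there is no reaction term, there is diffusion in the first coordinate direction, and the wind leaves through the side $j=0$. After multiplying the stencil by a positive number, we can choose $d\in(0,1]$ such that

$$|a_{\alpha\beta}|\le1,\qquad a_0(1)\ge d,\qquad \Big|\sum_{\alpha,\beta}\beta\,a_{\alpha\beta}\Big|\le p/d. \tag{1.3}$$

*From now on, $A_n$ comes from a stencil satisfying (1.2) and (1.3).* In particular, $p\le6$ and $\|A_n\|\le9$.

The basic example is the Dirichlet problem for $-\nu\Delta u+w\cdot\nabla u$ on the unit square, with constants $\nu>0$ and $w\ne0$. By the symmetries of the square we may assume $w_1<0$ and $|w_2|\le|w_1|$. With $h=1/(n+1)$, finite differences give positive multiples of the five-point stencil

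$$a_{00}=2\nu_1+2\nu_2,\qquad a_{\pm1,0}=-\nu_1\pm\tfrac12hw_1,\qquad a_{0,\pm1}=-\nu_2\pm\tfrac12hw_2. \tag{1.4}$$

Here $\nu_i=\nu$ for central differences and $\nu_i=\nu+h|w_i|/2$ for upwind differences. Bilinear finite elements on this grid, with or without streamline diffusion [7], give nine-point stencils satisfying (1.2). We call all these stencils *standard*. Their matrices are positive real, because the diffusion part is positive definite and the remainder is skew-symmetric.

For upwind differences, division of (1.4) by $4\nu_1$ gives

$$d=\tfrac12,\qquad p=\frac{h|w_1|}{4\nu+2h|w_1|}.$$

Hence $pn$ is comparable to the smaller of $n$ and the global Péclet number $|w_1|/\nu$. We will keep track of $p$ in our estimates.

## 2. Inadmissible behavior.

Two restrictions apply to a standard stencil, whatever the right-hand side. The first holds for every positive real matrix.

**LEMMA 2.1.** *Let $\operatorname{Re}A\succ0$. If $(A,b)$ generates $\hat H$, then $\operatorname{Re}H\succ0$. The residual norms of full and restarted GMRES decrease strictly as long as they are nonzero.*

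*Proof.* By (1.1), $H$ is a compression of $A$. If an iteration leaves the residual $r$ unchanged, then $r$ is orthogonal to the space of available residual corrections. This space contains $Ar$. Hence $r^*Ar=0$, and so $r=0$. ∎

The second restriction limits the duration of slow convergence. It follows from the usual diagonal similarity for convection–diffusion matrices.

**PROPOSITION 2.2.** *For a fixed five-point stencil of the form (1.4), there are $\varrho,q\in(0,1)$ and $\gamma_0>0$ such that, for all $n$ and $b$, full GMRES satisfies*

$$\|r_k\|\le\varrho^{-n}q^k\|b\|,$$

*and all eigenvalues of $A_n$ have real part at least $\gamma_0$.*

*Proof.* Absorb the normalization into $\nu_1,\nu_2$, so that $a_{\pm1,0}=-\nu_1\mp p/2$. Let $S$ multiply $u(j,l)$ by $\varrho^j$. In $A'=S^{-1}A_nS$, the coefficients $a_{\pm1,0}$ are multiplied by $\varrho^{\pm1}$. Therefore

$$\operatorname{Re}A'\succeq(2\nu_1-|\psi(\varrho)|)I,\qquad \psi(\varrho)=\varrho(\nu_1+p/2)+\varrho^{-1}(\nu_1-p/2).$$

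Since $\psi(1)=2\nu_1$ and $\psi'(1)=p>0$, some $\varrho<1$ gives $\gamma_0=2\nu_1-|\psi(\varrho)|>0$. This proves the claim about eigenvalues.

Choose $M>\gamma_0$ with $\|A'\|\le M$ for all $n$. Then

$$\|I-\gamma_0M^{-2}A'\|\le q:=(1-\gamma_0^2M^{-2})^{1/2}.$$

The residual bound follows by using the polynomial $(1-\gamma_0M^{-2}z)^k$ and the inequality $\|S\|\|S^{-1}\|\le\varrho^{-n}$. ∎

Thus, if $1-\varepsilon>q$, full GMRES can follow the curve $(1-\varepsilon)^k$ for only $O(n)$ iterations.

Both convection and the second space dimension matter for what follows. Without convection the standard matrices are symmetric, and for normal matrices the reduction factors of successive restart cycles cannot decrease [18]. In one dimension, the pure upwind matrix $A=I-N$, where $N$ is a nilpotent Jordan block, satisfies $\operatorname{rank}(A+A^*-A^*A)=1$. Every Arnoldi matrix it generates then satisfies $\operatorname{rank}(H+H^*-\hat H^*\hat H)\le1$. We show next that no such restriction survives in two dimensions.

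## 3. Right-hand sides that generate a prescribed Hessenberg matrix.

In this section $C$, and the constants implied by $O(\cdot)$, depend only on $d$. The value of $C$ may change between occurrences.

Given a positive real matrix $B$, we look for a nearly isometric matrix $V$ with $A_nV\approx\tau VB$. The first lemma supplies the dependence of $V$ on the distance $j$ from the outflow boundary. Its variable $\chi$ will later be replaced by a difference operator along that boundary.

**LEMMA 3.1.** *There is $c_1\in(0,1)$, depending only on $d$, with the following property. Let $\|B\|\le2$ and $\operatorname{Re}B\succeq\delta I$, where $0<\delta\le1$. For $0<t\le c_1\delta$, put*

$$\tau=tp^2,\qquad \rho=c_1t\delta,\qquad \gamma=pt\delta/2.$$

*There are matrix functions $Z_1(\chi),Z_2(\chi)$, holomorphic near the disc $|\chi|\le\rho$ and commuting with $B$, such that on this disc*

$$a_{-1}(\omega)I+\big(a_0(\omega)I-\tau B\big)Z_i+a_1(\omega)Z_i^2=0,\qquad \omega=1+p\chi, \tag{3.1}$$

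$$\|Z_1(\chi)\|\le1-\gamma,\qquad \|Z_2(\chi)\|\le1-pd/36\le1-\gamma. \tag{3.2}$$

*Moreover, $Z_1(0)=I-ptB+O(pt^2)$. If $B$ is real, both functions have real Taylor coefficients.*

*Proof.* In the scalar equation $a_{-1}(\omega)+(a_0(\omega)-p^2\lambda)z+a_1(\omega)z^2=0$, substitute $z=1+p\xi$ and divide by $p^2$. With $a=a_{-1}+a_0+a_1$, the result is

$$a_1(\omega)\xi^2+\Big(\frac{2a_1(\omega)+a_0(\omega)}p-p\lambda\Big)\xi+\frac{a(\omega)}{p^2}-\lambda=0.$$

We have $2a_1(1)+a_0(1)=-p$, $a(1)=0$ and $|a'(1)|\le p/d$. For $|\chi|\le1/12$, the three coefficients are therefore

$$a_1(1)+O(|\chi|),\qquad -1+O(|\chi|+|\lambda|),\qquad -\lambda+O(|\chi|).$$

Also $a_1(1)=-(a_0(1)+p)/2$ lies in $[-3,-d/2]$, and the discriminant is $1+O(|\chi|+|\lambda|)$. The quadratic formula gives two holomorphic roots with real Taylor coefficients, bounded by $C$ on a bidisc that depends only on $d$. They satisfy

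$$\xi_1(\chi,\lambda)=-\lambda+O(|\chi|+|\lambda|^2),\qquad \xi_2(\chi,\lambda)=1/a_1(1)+O(|\chi|+|\lambda|).$$

For small $c_1$, define $Z_i(\chi)=I+p\,\xi_i(\chi,tB)$ by power series. Then (3.1) holds. Cauchy's estimates for the Taylor coefficients give

$$Z_1(\chi)=I-ptB+O\big(p(|\chi|+t^2)\big),\qquad Z_2(\chi)=\zeta I+O\big(p(|\chi|+t)\big),$$

where $\zeta=(a_0(1)-p)/(a_0(1)+p)$. Finally,

$$\|I-ptB\|\le1-pt\delta+2p^2t^2,\qquad 1-|\zeta|=\frac{2\min\{a_0(1),p\}}{a_0(1)+p}\ge\frac{pd}{18}.$$

These bounds imply (3.2) if $c_1$ is small enough. ∎

Let $Y$ be the unitary shift on $\ell^2(\mathbb Z)$, $(Yu)(l)=u(l+1)$. Along the boundary we need $k+1$ orthonormal profiles on which $Y$ is close to the identity to high order. To obtain a grid size linear in $k$, we let them overlap. The next lemma is a discrete form of the Bernstein inequality for splines.

**LEMMA 3.2.** *For positive integers $k,R,s$, there is a real isometry $W:\mathbb C^{k+1}\to\ell^2(\mathbb Z)$, with range supported on $s(k+R+1)$ consecutive indices, such that*

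$$\|(Y-I)^rW\|\le(5/s)^r,\qquad 0\le r\le R.$$

*Proof.* Identify sequences with their Fourier series, so that $Y$ is multiplication by $\omega$ on the unit circle. Put $\phi(\omega)=1+\omega+\dots+\omega^{s-1}$. Let the columns of $W$ be a real orthonormal basis of the space of polynomials

$$f(\omega)=\phi(\omega)^{R+1}g(\omega^s),\qquad \deg g\le k.$$

These have degree less than $s(k+R+1)$.

For such an $f$, we can write $F:=(1-\omega)^Rf=\phi(\omega)\tilde g(\omega^s)$ with a polynomial $\tilde g$. Hence $\|F\|^2=s\|\tilde g\|^2$. On the arc $|\arg\omega|\le\pi/s$ we have $|\phi|\ge2s/\pi$, and $\omega^s$ traverses the circle once. The arc therefore contributes at least $(4/\pi^2)\|F\|^2$ to $\|F\|^2$. Since $|F|\le(\pi/s)^R|f|$ on the arc,

$$\|F\|\le\frac\pi2\Big(\frac\pi s\Big)^R\|f\|\le\Big(\frac5s\Big)^R\|f\|.$$

Hölder's inequality gives the bounds for $r<R$. ∎

We can now prove the main result.

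**THEOREM 3.3.** *There are $c_0,C_0>0$, depending only on $d$, with the following property. Let $\hat H$ be a $(k+1)\times k$ Arnoldi matrix with*

$$\|\hat H\|\le1,\qquad \operatorname{Re}H\succeq\delta I,\qquad 0<\delta\le1.$$

*Let $0<t\le c_0\delta^2$ and $\tau=tp^2$. If*

$$n\ge\frac{C_0\Lambda}{p\,t\,\delta^3},\qquad\text{where}\quad \Lambda=\sum_{i=1}^k\log\frac1{\tau h_{i+1,i}}, \tag{3.3}$$

*then there is a unit vector $b$ such that $(A_n,b)$ generates $\tau\hat H$. If $\hat H$ is real, $b$ can be chosen real.*

*Proof.* We require $c_0\le\min\{c_1,1/360\}$. Then $\tau\le\delta^2/10$, so that

$$\Lambda\ge k,\qquad e^\Lambda\ge\delta^{-2}. \tag{3.4}$$

Extend $\hat H$ to a square matrix $B$ by appending the column $e_{k+1}-h_{k+1,k}e_k$. Then $\|B\|\le2$ and $\operatorname{Re}B=\operatorname{diag}(\operatorname{Re}H,1)\succeq\delta I$. Apply Lemma 3.1 and write $Z=Z_1(0)$.

*Step 1: embeddings with a prescribed Gram matrix.* Let $\mathcal B$ be the set of Hermitian matrices $P$ of order $k+1$ with $\|P-I\|\le\delta/4$. For $P\in\mathcal B$,

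$$P-Z^*PZ=pt(B^*P+PB)+O(pt^2),\qquad B^*P+PB\succeq\delta I.$$

For small $c_0$, the matrix $P-Z^*PZ$ is thus positive definite. Its positive square root $D$ depends continuously on $P$, and

$$\|D\|\le C\sqrt{pt},\qquad \|D\|\Big(\sum_{j\ge0}(1-\gamma)^{2j}\Big)^{1/2}\le\frac{\|D\|}{\sqrt\gamma}\le C\delta^{-1/2}. \tag{3.5}$$

With a constant $C_1\ge3$ to be chosen, set

$$\theta=c_0\delta^2,\qquad R=\lceil C_1\Lambda\rceil,\qquad J=\lceil R/\gamma\rceil,\qquad s=\lceil5/(p\theta\rho)\rceil.$$

Note that $(1-\gamma)^J\le2^{-R}$. Take $W$ from Lemma 3.2 and put $X=(Y-I)/p$. Then

$$\|X^rW\|\le(\theta\rho)^r,\qquad 0\le r\le R. \tag{3.6}$$

Consider the block column $V^\circ=(WDZ^j)_{j\ge0}$, which maps $\mathbb C^{k+1}$ into $\bigoplus_{j\ge0}\ell^2(\mathbb Z)$. By telescoping,

$$(V^\circ)^*V^\circ=\sum_{j\ge0}(Z^*)^j(P-Z^*PZ)Z^j=P. \tag{3.7}$$

Below, the norm of a block column is always bounded by the square root of the sum of the squared norms of its blocks.

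*Step 2: transfer to the grid.* Expand

$$F_j(\chi)=Z_1(\chi)^j-Z_2(\chi)^j=\sum_{r\ge0}\chi^rF_{j,r},\qquad j\ge0.$$

Then $F_0=0$. By (3.1), (3.2) and Cauchy's estimates,

$$\sum_\alpha a_\alpha(1+p\chi)F_{j+\alpha}(\chi)=\tau F_j(\chi)B\quad(j\ge1),\qquad \|F_{j,r}\|\le2(1-\gamma)^j\rho^{-r}. \tag{3.8}$$

Define the block column $V=(V_j)_{j\ge0}$ by

$$V_j=\sum_{r=0}^{R-2}X^rWDF_{j,r}\quad(0\le j\le J),\qquad V_j=0\quad(j>J).$$

Since $V_0=0$, the columns of $V$ satisfy the boundary condition at $j=0$. They are supported on $1\le j\le J$ and on at most $s(k+R+1)+R$ consecutive values of $l$.

Once $c_0$ and $C_1$ are fixed, these two lengths and $k$ are bounded by a constant multiple of $\Lambda/(pt\delta^3)$. We choose $C_0$ so large that, after a translation in $l$, the support lies in the grid at distance more than $k+1$ from the three sides $j=n$, $l=1$ and $l=n$. We may then regard $V$ as an $n^2\times(k+1)$ matrix.

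The difference $V-V^\circ$ consists of the terms $WDZ_2(0)^j$, the terms with $r\ge1$, and the blocks of $V^\circ$ with $j>J$. Estimating them in this order by (3.2), (3.5), (3.6) and (3.8) gives

$$\|V-V^\circ\|\le C\big(\sqrt t+\theta\delta^{-1/2}+2^{-R}\delta^{-1/2}\big). \tag{3.9}$$

*Step 3: approximate invariance.* The blocks of $E=A_nV-\tau VB$ are

$$E_j=\sum_\alpha a_\alpha(Y)V_{j+\alpha}-\tau V_jB,\qquad j\ge1.$$

Let $G_j$ be the Taylor polynomial of $F_j$ of degree $R-2$. For $1\le j<J$, consider

$$\omega\Big(\sum_\alpha a_\alpha(\omega)G_{j+\alpha}(\chi)-\tau G_j(\chi)B\Big)=\sum_r\chi^rQ_{j,r},\qquad \omega=1+p\chi.$$

Each $\omega a_\alpha(\omega)$ is a polynomial in $\chi$ of degree at most two with bounded coefficients. The displayed expression is therefore a polynomial of degree at most $R$. By (3.8), $Q_{j,r}=0$ for $r\le R-2$, and the two remaining coefficients have norm at most $C(1-\gamma)^{j-1}\rho^{-(R-2)}$.

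Because $Y=I+pX$, we have $YE_j=\sum_rX^rWDQ_{j,r}$. It follows from (3.6) that

$$\|E_j\|\le C\|D\|(1-\gamma)^{j-1}\theta^{R-1},\qquad 1\le j<J.$$

The blocks $E_J$ and $E_{J+1}$ involve only $V_{J-1}$ and $V_J$, so their norms are at most $C\|D\|(1-\gamma)^{J-1}$. All later blocks vanish. Since $\theta,\gamma\le1/2$, we obtain

$$\|E\|\le C\delta^{-1/2}2^{-R}. \tag{3.10}$$

*Step 4: an exact recurrence.* Define $\tilde V=[\tilde v_1,\dots,\tilde v_{k+1}]$ by

$$\tilde v_1=Ve_1,\qquad \tau h_{i+1,i}\tilde v_{i+1}=A_n\tilde v_i-\tau\sum_{j=1}^ih_{ji}\tilde v_j,\qquad i=1,\dots,k. \tag{3.11}$$

The columns of $V$ satisfy the same recurrence with the additional term $-Ee_i$. Let $\Delta_i$ be the norm of the matrix formed by the first $i$ columns of $\tilde V-V$. Then $\Delta_1=0$ and

$$\Delta_{i+1}\le\Delta_i+\frac{(9+\tau)\Delta_i+\|E\|}{\tau h_{i+1,i}}.$$

As $\tau\le1/10$ and $h_{i+1,i}\le1$, this implies

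$$\Delta_{i+1}+\|E\|\le\frac{10}{\tau h_{i+1,i}}(\Delta_i+\|E\|)\le\frac{\Delta_i+\|E\|}{(\tau h_{i+1,i})^2}.$$

Hence $\|\tilde V-V\|\le e^{2\Lambda}\|E\|$. Together with (3.4), (3.9) and (3.10), this gives

$$\|\tilde V-V^\circ\|\le C\delta\big(\sqrt{c_0}+c_0+e^{3\Lambda}2^{-R}\big).$$

Here $C$ does not depend on $c_0$ or $C_1$. Choose $c_0$ small and $C_1$ large, so that the right-hand side is at most $\delta/24$. Since $\|V^\circ\|^2\le5/4$, (3.7) yields

$$\|\tilde V^*\tilde V-P\|\le\delta/8\qquad\text{for all }P\in\mathcal B. \tag{3.12}$$

*Step 5: exact orthonormality.* The map

$$P\longmapsto I+P-\tilde V(P)^*\tilde V(P)$$

is continuous, and by (3.12) it sends the compact convex set $\mathcal B$ into itself. Brouwer's theorem gives a fixed point. At this point $\tilde V^*\tilde V=I$, so (3.11) is the Arnoldi decomposition for $b=\tilde v_1$, with Hessenberg matrix $\tau\hat H$.

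If $\hat H$ is real, restrict $\mathcal B$ to real symmetric matrices. All matrices in the construction are then real. ∎

Any Arnoldi matrix can be scaled to norm one. Theorem 3.3 and Lemma 2.1 therefore give the announced characterization.

**THEOREM 3.4.** *Fix a convection–diffusion stencil whose matrices $A_n$ are positive real, for example a standard stencil. For an Arnoldi matrix $\hat H$, the following are equivalent:*

1. *$\operatorname{Re}H\succ0$.*
2. *For some $n$ and $b$, the pair $(A_n,b)$ generates a positive multiple of $\hat H$.*
3. *For every sufficiently large $n$, there is a $b$ such that $(A_n,b)$ generates a positive multiple of $\hat H$.*

A small negative reaction term removes the condition on $\operatorname{Re}H$.

**COROLLARY 3.5.** *Fix a convection–diffusion stencil and $0<\sigma\le c_0p^2/32$. For every Arnoldi matrix $\hat H$ and all sufficiently large $n$, there is a $b$ such that $(A_n-\sigma I,b)$ generates $\sigma\hat H/(2\|\hat H\|)$.*

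*Proof.* Let $\hat I$ consist of the first $k$ columns of $I_{k+1}$. Apply Theorem 3.3 to $\hat I/2+\hat H/(4\|\hat H\|)$, with $\delta=1/4$ and $t=2\sigma/p^2$. Subtracting $\sigma I$ from $A_n$ subtracts $\sigma\hat I$ from the generated matrix. ∎

For five-point stencils and $\sigma<\gamma_0$, Proposition 2.2 shows that the spectra of the shifted matrices remain in a fixed compact subset of the open right half-plane. Yet these matrices reproduce the examples of [4]. Indeed, [4, Theorem 3.1] realizes any $N$ Arnoldi matrices of size $(m+1)\times m$ with nonsingular leading blocks as the Hessenberg matrices of the first $N$ cycles of GMRES($m$). The system constructed there has no Arnoldi breakdown in $Nm$ steps. By Corollary 3.5 and Lemma 1.1, the same matrices occur for the shifted stencil on large grids, up to one common positive factor.

The construction uses only a patch of the grid, so it also applies to variable coefficients.

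**COROLLARY 3.6.** *Fix a stencil and $\hat H,t,n$ as in Theorem 3.3. There is an $\eta>0$ with the following property. Let $\Omega\subset\mathbb Z^2$ be finite, contain the patch $\{1,\dots,n\}^2$, and contain no node $(0,l)$ with $0\le l\le n+1$. Let $A'$ be a matrix indexed by $\Omega$ that couples only nodes whose coordinates differ by at most one. If its submatrix on the patch differs entrywise from $A_n$ by at most $\eta$, then $(A',b)$ generates $\tau\hat H$ for some $b$.*

*Proof.* Use $A'$ in (3.11). By the choice of the support in Step 2, all vectors $\tilde v_i$ remain in the patch. They depend only on $P$ and on the submatrix, and they do so continuously. For small $\eta$, compactness of $\mathcal B$ gives (3.12) with $\delta/4$ in place of $\delta/8$. This suffices for Step 5. ∎

For example, apply central or upwind differences to $-h\nu(x)\Delta u+w(x)\cdot\nabla u$ on the unit square, where $\nu>0$ and $w$ are continuous up to the boundary. Suppose that $w$ points strictly outward at some point of a side. As $h\to0$, the scaled matrix on a fixed number of nodes near this point converges to that of a constant convection–diffusion stencil. Hence every Arnoldi matrix with $\operatorname{Re}H\succ0$ occurs, up to a positive factor, for all small $h$.

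## 4. Prescribed convergence curves.

To prescribe residual norms for $A_n$, it now suffices to prescribe them for a positive real matrix. We use the expansion of the right-hand side from [10], and a system on which restarted and full GMRES coincide, as in [4, Theorem 4.1]. The additional requirement is that the matrix be positive real, with bounds independent of the length of the curve.

**LEMMA 4.1.** *Let $0<\varepsilon<1$, $f_0=1$ and $0<f_i\le(1-\varepsilon)f_{i-1}$ for $i=1,\dots,k$. There is a real pair $(B,y_0)$ of order $k+1$ for which full GMRES and every GMRES($m$) have the residual norms $f_0,\dots,f_k$. It generates an Arnoldi matrix with*

$$\|\hat H\|\le1,\qquad \operatorname{Re}H\succeq\frac{\varepsilon^4}4I,\qquad h_{i+1,i}\ge\frac{\varepsilon f_i}{2f_{i-1}}\quad(i=1,\dots,k).$$

*Proof.* Put $f_{k+1}=0$ and

$$g_i=(f_{i-1}^2-f_i^2)^{1/2}\quad(1\le i\le k+1),\qquad y_i=\sum_{j>i}g_je_j\quad(0\le i\le k+1).$$

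Then $\|y_i\|=f_i$ and $\varepsilon\le g_i^2/f_{i-1}^2\le1$. Define a lower triangular matrix $M$ by $Me_i=g_if_{i-1}^{-2}y_{i-1}$. Comparison of entries gives

$$M+M^T=\operatorname{diag}\Big(\frac{g_i^2}{f_{i-1}^2}\Big)+y_0y_0^T+\sum_{i=1}^k\big(f_i^{-2}-f_{i-1}^{-2}\big)y_iy_i^T\succeq\varepsilon I.$$

In particular, $\|M^{-1}\|\le2/\varepsilon$. For $j\ge i$ we have $0<M_{ji}\le f_{j-1}/f_{i-1}\le(1-\varepsilon)^{j-i}$, so $\|M\|\le1/\varepsilon$. The matrix $B=(\varepsilon/2)M^{-1}$ therefore satisfies

$$\|B\|\le1,\qquad \operatorname{Re}B=\frac\varepsilon2M^{-T}(\operatorname{Re}M)M^{-1}\succeq\frac{\varepsilon^4}4I.$$

The vector $By_{i-1}$ is a nonzero multiple of $g_ie_i=y_{i-1}-y_i$. Hence, for $i+j\le k+1$,

$$\mathcal K_j(B,y_i)=\operatorname{span}\{y_i,\dots,y_{i+j-1}\},\qquad B\mathcal K_j(B,y_i)=\operatorname{span}\{e_{i+1},\dots,e_{i+j}\}. \tag{4.1}$$

Thus $j$ GMRES iterations from the residual $y_i$ produce $y_{i+j}$. This proves the claim about residual norms, wherever the restarts take place.

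The vectors $y_0,\dots,y_k$ are independent, so $k$ Arnoldi steps can be completed. The first two bounds for $\hat H$ are inherited from $B$. Finally, $h_{i+1,i}$ is the largest distance of $Bx$ from $\mathcal K_i=\mathcal K_i(B,y_0)$ over unit vectors $x\in\mathcal K_i$. Since $\mathcal K_i=\operatorname{span}\{e_1,\dots,e_{i-1},y_{i-1}\}$, the choice $x=y_{i-1}/f_{i-1}$ gives

$$h_{i+1,i}\ge\frac{\varepsilon f_{i-1}}{2g_i}\operatorname{dist}(e_i,\mathcal K_i)=\frac{\varepsilon f_i}{2g_i}\ge\frac{\varepsilon f_i}{2f_{i-1}}.\qquad∎$$

**THEOREM 4.2.** *For $0<\varepsilon<1$ there is a constant $C_\varepsilon$, depending only on $d$ and $\varepsilon$, with the following property. Let $0<f_i\le(1-\varepsilon)f_{i-1}$ for $i=1,\dots,k$, and suppose that*

$$pn\ge C_\varepsilon\Big(k\log\frac{12}p+\log\frac{f_0}{f_k}\Big). \tag{4.2}$$

*Then there is a real $b$ such that full GMRES and every GMRES($m$), applied to $A_n$ and $b$, give*

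$$\|r_i\|=f_i,\qquad i=0,\dots,k.$$

*Proof.* By scaling $b$ we may assume $f_0=1$. Apply Theorem 3.3 to the Arnoldi matrix of Lemma 4.1, with $\delta=\varepsilon^4/4$ and $t=c_0\delta^2$. We have

$$\Lambda\le k\log\frac2{\varepsilon tp^2}+\log\frac{f_0}{f_k}.$$

Since $\log(12/p)\ge\log2$, condition (4.2) implies (3.3) for a suitable $C_\varepsilon$. Lemma 1.1 transfers the residual norms. ∎

Every finite strictly decreasing positive sequence satisfies the condition on the $f_i$ for some $\varepsilon$. By Lemma 2.1, these are exactly the finite positive curves that a standard stencil admits on large grids.

If all ratios $f_i/f_{i-1}$ lie in $[\varepsilon,1-\varepsilon]$, then (4.2) allows a number of iterations proportional to $pn/\log(12/p)$. For a fixed stencil this is proportional to $n$. Proposition 2.2 shows that this order is optimal in Theorem 4.2 for five-point stencils and small $\varepsilon$.

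## 5. Relation between different restart lengths.

In Theorem 4.2 all restart lengths behave alike. We now make a smaller one much better than a larger one. Examples in which the larger restart length stagnates completely, as in [8], are not positive real. We need a different family.

**LEMMA 5.1.** *Let $1\le m<m'$, $N\ge1$ and $\eta>0$. There are a real matrix $B$ of order $m'+1$ with $\operatorname{Re}B\succ0$ and a real cyclic vector $y_0$ such that:*

1. *GMRES($m$) has zero residual at iteration $m'+1$;*
2. *GMRES($m'$) has residual norm greater than $(1-\eta)\|y_0\|$ after $N$ cycles.*

*All least squares problems in these iterations have full column rank.*

*Proof.* Write $\ell=m'$. We construct an operator and an inner product on $\mathbb R^\ell\times\mathbb R$. The required matrix is obtained by passing to an orthonormal basis.

Let $L_\ell$ be the $\ell\times\ell$ lower bidiagonal matrix with diagonal entries $1$ and subdiagonal entries $-1$. For parameters $\epsilon,T>0$ and $0<\vartheta<1$, put

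$$B(x,\xi)=\big(L_\ell x,\ \epsilon(\xi-x_\ell)\big),\qquad \|(x,\xi)\|_*^2=\xi^2+\epsilon T\big(x^TGx-2\vartheta x_1\xi\big),$$

where $G=I+\vartheta(e_1e_{m+1}^T+e_{m+1}e_1^T)$. For small $\epsilon$ this defines an inner product.

The quadratic form $\epsilon^{-1}\langle r,Br\rangle_*$ depends polynomially on $(\vartheta,T,\epsilon)$. At $(0,1,0)$ it equals $r^TL_{\ell+1}r$, which is positive definite. We can therefore fix a small $\vartheta>0$ so that $B$ is positive real for all $T$ near $1$ and all small $\epsilon>0$.

*The smaller restart length.* Let $y_i=\sum_{j>i}e_j$ for $0\le i\le\ell+1$. Then $By_{i-1}=e_i$ for $i\le\ell$, and $By_\ell=\epsilon e_{\ell+1}$. So (4.1) holds for $i+j\le\ell+1$, and $y_0$ is cyclic. The only nonzero inner products between distinct coordinate vectors are

$$\langle e_1,e_{m+1}\rangle_*=\epsilon T\vartheta,\qquad \langle e_1,e_{\ell+1}\rangle_*=-\epsilon T\vartheta.$$

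They cancel in $\langle e_1,y_j\rangle_*$ for $1\le j\le m$. Thus $e_i$ is orthogonal to $y_j$ when $1\le i\le j\le m$, and also when $m<i\le j$. The first case covers the first cycle of GMRES($m$), and the second covers all later cycles. The successive residuals are therefore $y_1,y_2,\dots,y_{\ell+1}=0$.

*The larger restart length.* Consider a cycle of GMRES($\ell$) from a residual $(x,\xi)$ with $x_1\ne0$. The matrix $[L_\ell x,\dots,L_\ell^\ell x]$ has determinant $\pm x_1^\ell$. The last coordinate of $B^j(x,\xi)$, $j\ge1$, is $\epsilon$ times a polynomial in $x,\xi,\epsilon$. Hence the least squares problem has full rank, and the residual corrections form the space

$$\{(u,\ \epsilon\kappa^Tu):u\in\mathbb R^\ell\}.$$

Here $\kappa=\kappa(x,\xi,\epsilon)$ is a vector of polynomials in $x,\xi,\epsilon$ and $1/x_1$, and it does not depend on $T$.

The next residual is $(z,\ \xi+\epsilon\kappa^T(z-x))$, where $z$ minimizes

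$$2\xi\kappa^T(z-x)+T\big(z^TGz-2\vartheta\xi z_1\big)+\epsilon Q(z).$$

The function $Q$ is a polynomial of degree at most two whose coefficients are continuous in $(x,\xi,\epsilon)$ for $x_1\ne0$. Since $G\succ0$, the map from one residual to the next extends continuously to $\epsilon=0$. There it preserves $\xi=1$ and acts on $x$ by

$$x\longmapsto G^{-1}\big(\vartheta e_1-T^{-1}\kappa(x,1,0)\big). \tag{5.1}$$

Let $x^{(j)}(T)$ be the iterates of (5.1) from $x^{(0)}=(1,\dots,1)^T$. By induction, for $j\ge1$ they are rational functions of $T$ that tend to $\vartheta G^{-1}e_1$ as $T\to\infty$. The induction continues because the first entry of this limit is $\vartheta/(1-\vartheta^2)\ne0$. In particular, none of the functions $x_1^{(j)}(T)$ vanishes identically.

Choose $T$ near $1$ so that $x^{(0)},\dots,x^{(N)}$ are defined and have nonzero first entries. As $\epsilon\to0$, the residual after $j\le N$ cycles converges in coordinates to $(x^{(j)},1)$. Its $*$-norm tends to $1$, and so does $\|y_0\|_*$. Every sufficiently small $\epsilon$ has the required properties. ∎

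**THEOREM 5.2.** *Fix a convection–diffusion stencil, integers $1\le m<m'<k$, and $\eta\in(0,1/2)$. For every sufficiently large $n$, there is a real $b\ne0$ such that, for the pair $(A_n,b)$,*

$$\|r_{m'+1}\|<\eta\|b\|\quad\text{for GMRES}(m),\qquad \|r_k\|>(1-\eta)\|b\|\quad\text{for GMRES}(m').$$

*Proof.* Take the pair of Lemma 5.1 with $N=k$. In its Arnoldi basis it becomes $(B_0,e_1)$ after normalizing $y_0$, where $B_0$ is positive real and Hessenberg with positive subdiagonal. Define a matrix of order $k+1$ by

$$B(\mu)=\operatorname{diag}(B_0,I_{k-m'})+\mu\sum_{i=m'+1}^ke_{i+1}e_i^T.$$

At $\mu=0$, the two inequalities hold for $(B(\mu),e_1)$, and all least squares problems involved have full rank. By continuity, they hold for some $\mu>0$ for which $B(\mu)$ is still positive real. The first $k$ columns of this matrix form a real Arnoldi matrix with $\operatorname{Re}H\succ0$. After scaling it to norm one, apply Theorem 3.3 and Lemma 1.1. ∎

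The iteration number $m'+1$ cannot be lowered, since GMRES($m'$) coincides with full GMRES during its first cycle. The phenomenon reported in [4] for five-point stencils thus occurs for every convection–diffusion stencil and every pair of restart lengths. As the grid grows, there is no bound on its size.

## 6. Conclusion.

For a standard two-dimensional convection–diffusion stencil on large grids, positive realness is the only restriction on the Arnoldi matrix, apart from a scale factor. Every finite strictly decreasing convergence curve occurs, and a smaller restart length can beat a larger one by an arbitrary factor. The entries, the sparsity pattern and the spectrum are those of the model problem throughout. A scale-invariant statement about finitely many Arnoldi steps that holds for this problem, on all grids and for all right-hand sides, must therefore hold for all positive real matrices. Sharper statements have to use the right-hand side, the scale or the size of the grid.

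The right-hand sides constructed here are special. We make no claim about typical data, rounding errors or preconditioned systems, and we have not optimized the constants. The order $n$ for the length of a prescribed curve is optimal for full GMRES and five-point stencils. Whether GMRES($m$) with a fixed $m$ can be prescribed for substantially longer remains open.
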